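\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\nun}{\tilde{n}}
\newcommand{\xun}{\tilde{x}}
\newcommand{\yun}{\tilde{y}}
\newcommand{\intest}{\hat{\theta}_{\textup{intermediate}}}
\newcommand{\finalest}{\hat{\theta}_{\textup{final}}}
\newcommand{\err}{\mathsf{err}_{\textup{standard}}}
\newcommand{\errrob}{\mathsf{err}_{\textup{robust}}^{\infty,\epsilon}}

\title{A Short Proof that Unlabeled Data\\ Improves Adversarial Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Carmon, Raghunathan, Schmidt, Liang and Duchi~\cite{carmon} that, in a Gaussian model, self-training learns a robust classifier from as few labels as suffice for nontrivial standard accuracy. The proof rests on one Gaussian integral, which bounds the chance that a Gaussian vector points away from its mean. We apply this bound to the labeled data, and then to every sufficiently accurate labeling of the unlabeled data. We recover the theorem with its original estimator and constants. The same argument gives the value $600$ for its unspecified threshold, shows that the expected robust error decays exponentially, and covers irrelevant unlabeled data.
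\end{abstract}

\section{Introduction}

Learning a classifier that withstands adversarial perturbations can take far more data than learning an accurate one. Schmidt et al.~\cite{schmidt} exhibit such a gap for a mixture of two Gaussians in $\R^d$. When $n_0$ labeled examples give nontrivial standard accuracy, robustness to $\ell_\infty$ perturbations of size $\epsilon$ takes about $\epsilon^2\sqrt{n_0d}$ examples, up to a logarithmic factor. Carmon et al.~\cite{carmon} and Uesato et al.~\cite{uesato} show that the additional examples need no labels: it is enough to label them with a weak classifier and train again.

The robust error of a linear classifier in this model is controlled by the angle between its weight vector and the class mean. The proof in~\cite{carmon} bounds this angle in pieces. It estimates the length of the noise and its component along the mean, and assembles the estimates through an expansion of a ratio. It does so once for each stage of training. In the second stage it must also isolate the part of the noise that depends on the pseudo-labels.

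Our proof follows from two observations. First, the angle can be bounded in one step. Outside a cone around its mean, a Gaussian density lies below a multiple of a centered Gaussian density, which we can integrate over all of $\R^d$. Second, for any \emph{fixed} pattern of not too many labeling mistakes on $\nun$ points, the retrained estimator is exactly Gaussian, and the cone bound shows that it fails with probability at most $e^{-2\nun}$. There are at most $2^{\nun}$ patterns, so we never need the distribution of the actual estimator. Both tools have precedents, which we discuss in Section~\ref{sec:related}. Our contribution is to show that together they replace all of the norm and inner product estimates.

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:theory} states the results and outlines the argument. We review earlier work in Section~\ref{sec:related} and close in Section~\ref{sec:conclusion}. Appendix~\ref{sec:proofs} has the complete proofs.

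\section{Setup}\label{sec:setup}

\paragraph{Semisupervised classification.}
We follow the notation of~\cite{carmon}. A distribution $P$ generates pairs $(x,y)\in\R^d\times\{-1,1\}$. The learner sees $n$ labeled examples $(x_i,y_i)$ and $\nun$ unlabeled inputs $\xun_i$, whose hidden labels we denote by $y_i^\star$. All $n+\nun$ pairs are independent draws from $P$. The learner outputs a linear classifier $f_\theta(x)=\sign(\theta^\top x)$.

\paragraph{Error metrics.}
For a fresh pair $(x,y)\sim P$, the standard and robust errors are
\[
\err(f_\theta)=\P\big(f_\theta(x)\ne y\big),\qquad
\errrob(f_\theta)=\P\big(f_\theta(x')\ne y\text{ for some }x'\text{ with }\|x'-x\|_\infty\le\epsilon\big).
\]

\paragraph{Self-training.}
The procedure analyzed in~\cite{carmon} averages the labeled data, predicts pseudo-labels, and averages again:
\[
\intest=\frac1n\sum_{i=1}^n y_ix_i,\qquad
\yun_i=f_{\intest}(\xun_i),\qquad
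\finalest=\frac1{\nun}\sum_{i=1}^{\nun}\yun_i\xun_i .
\]

\section{Theoretical results}\label{sec:theory}

\paragraph{Gaussian model.}
The label $y$ is a uniform sign, and given $y$ the input has law $\sN(y\mu,\sigma^2I)$. The only consequence we use is that $yx\sim\sN(\mu,\sigma^2I)$.

\paragraph{Parameter setting.}
Throughout, $\|\cdot\|$ is the Euclidean norm, $n_0\ge1$ is a number of examples, and the parameters are those of~\cite{carmon}:
\[
0<\epsilon<\tfrac12,\qquad \|\mu\|^2=d,\qquad \frac{\|\mu\|^2}{\sigma^2}=\sqrt{\frac d{n_0}}.
\]
We abbreviate $r=\epsilon^2\sqrt{d/n_0}$. Up to a logarithmic factor, this is the ratio between the robust and standard sample complexities.

\subsection{Supervised learning in the Gaussian model}

From the labeled data we need only a fixed advantage over random guessing.

\begin{proposition}\label{prop:sup}
If $r\ge100$ and $n\ge n_0$, then $\err(f_{\intest})\le0.37$ with probability at least $1-e^{-r/9}$.
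\end{proposition}

The proof is in Appendix~\ref{sec:proof-sup}.

\subsection{Semisupervised learning in the Gaussian model}

Theorem~2 of~\cite{carmon} asserts that $n\ge n_0$ and $\nun\ge288\,n_0r$ give expected robust error at most $10^{-3}$, provided that $r$ is at least a universal constant $\tilde r$. We prove it in the following explicit form.

\begin{theorem}\label{thm:main}
If $r\ge100$, $n\ge n_0$ and $\nun\ge n_0\cdot288\,\epsilon^2\sqrt{d/n_0}$, then
\[
\E\,\errrob(f_{\finalest})\le4e^{-r/70}.
\]
In particular, $\E\,\errrob(f_{\finalest})\le10^{-3}$ whenever $r\ge600$.
\end{theorem}

We give the proof in Appendix~\ref{sec:proof-semisup} and sketch it here. Write $\cos(a,b)=a^\top b/(\|a\|\|b\|)$. A classifier $f_\theta$ has small robust error once $\cos(\theta,\mu)>\frac65\epsilon$. Lemma~\ref{lem:cone} shows that, for $G\sim\sN(v,I)$ and $0\le c\le\frac35$,
\[
\P\big(\cos(G,v)\le c\big)\le\exp\big(2c^2d-\tfrac14\|v\|^2\big).
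\]
Applied to the labeled average, this gives Proposition~\ref{prop:sup}, so with high probability at most $3/8$ of the pseudo-labels are wrong. Applied to each pattern of that few mistakes, it shows that with high probability \emph{every} such labeling yields a robust classifier (Lemma~\ref{lem:all}). The mistakes could even be chosen by an adversary who sees the data.

\subsection{Semisupervised learning with irrelevant unlabeled data}

Carmon et al.\ also consider unlabeled samples in which a fixed set of $\alpha\nun$ inputs comes from the model, where $0<\alpha\le1$, and the others are independent draws from $\sN(0,\sigma^2I)$. Our argument gives their upper bound for this setting as well, namely the first part of their Theorem~3 (see Appendix~\ref{sec:proof-irrelevant}).

\begin{theorem}\label{thm:irrelevant}
Suppose that a fraction $\alpha$ of the unlabeled data is relevant. If $r\ge100$, $\alpha^2\sqrt{d/n_0}\ge400$, $n\ge n_0$ and $\nun\ge288\,n_0r/\alpha^2$, then $\E\,\errrob(f_{\finalest})\le4e^{-r/70}$.
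\end{theorem}

\section{Related work}\label{sec:related}

\paragraph{Gaussian vectors and cones.}
The probability that Gaussian noise carries a point out of a circular cone around it is a classical quantity in channel coding, where Shannon~\cite{shannon} determined its asymptotics. Comparison with a centered Gaussian of larger variance is also a familiar device in that literature; see, for example,~\cite{vazquez}. Lemma~\ref{lem:cone} is a crude Chernoff-type bound on Shannon's probability, chosen for its short proof. We claim no novelty for it as a fact about Gaussian measure.

\paragraph{Self-training in Gaussian mixtures.}
Oymak and Gulcu~\cite{oymak} give sharp two-sided estimates of the angle after a step of self-training, allowing for the rejection of low-confidence examples. Frei et al.~\cite{frei} show that gradient-based self-training improves a weak classifier in more general mixtures. The passage from $\intest$ to $\finalest$ is also one step of Lloyd's algorithm for a symmetric mixture, which Lu and Zhou~\cite{lu} analyze from data-dependent initial labels.

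\paragraph{Union bounds over labelings.}
Removing the dependence between labels and noise by enumerating labelings is a known idea. We recall it from~\cite{lu} and~\cite{uesato}, where it serves to bound the norm of a sum of noise vectors. We apply it directly to the event that the angle is too large, so that no separate treatment of the signal remains to be done.

\paragraph{Semisupervised learning for adversarial robustness.}
Uesato et al.~\cite{uesato} analyze the same estimator with one labeled example and $\sigma\le d^{1/4}/32$. They obtain robust error $1\%$ with high probability from $O(\epsilon^2\sqrt d)$ unlabeled examples. Zhai et al.~\cite{zhai} use a spectral estimator and order $d$ unlabeled examples. Deng et al.~\cite{deng} allow nonlinear generative models and shifted unlabeled data, with an additional factor of $\log d$ in the sample size.

The closest work is that of Carmon et al.~\cite{carmon}, whose theorem we reprove. From them we take the reduction of robust error to an angle and the use of Hoeffding's inequality to count wrong pseudo-labels. Appendix~\ref{sec:comparison} compares the two proofs.

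\section{Conclusion}\label{sec:conclusion}

In the Gaussian model, the benefit of unlabeled data has a simple explanation. With enough inputs, every labeling that is $5/8$ correct produces a robust classifier, and $n_0$ labels suffice to find such a labeling. Two questions remain. What is the smallest constant that can replace $288$? And is there an equally short argument for noise without an explicit density?

\appendix
\part*{Supplementary Material}

\section{Proofs of the theoretical results}\label{sec:proofs}

Let $s=\|\mu\|/\sigma$. The parameter setting and the assumption $r\ge100$ give
\[
d=n_0s^4,\qquad r=\epsilon^2s^2,\qquad s^2\ge4r\ge400 .
\]
We use two textbook facts. The Gaussian tail $Q(t)=\P(\sN(0,1)>t)$ is at most $e^{-t^2/2}$ for $t\ge0$. By Hoeffding's inequality~\cite{hoeffding}, an average of $k$ independent Bernoulli variables exceeds its mean by more than $t\ge0$ with probability at most $e^{-2kt^2}$. All random vectors whose angles we consider are nonzero almost surely.

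\subsection{Error probabilities in terms of the angle}

Fix $\theta\ne0$. The normalized margin $y\theta^\top x/(\sigma\|\theta\|)$ has law $\sN(s\cos(\theta,\mu),1)$. An admissible perturbation of $x$ changes it by at most $\epsilon\|\theta\|_1/(\sigma\|\theta\|)\le\epsilon\sqrt d/\sigma=\epsilon s$. Hence
\begin{equation}\label{eq:errors}
\err(f_\theta)=Q\big(s\cos(\theta,\mu)\big),\qquad
\errrob(f_\theta)\le Q\big(s\cos(\theta,\mu)-\epsilon s\big).
\end{equation}

\subsection{The angle between a Gaussian vector and its mean}

\begin{lemma}\label{lem:cone}
Let $G\sim\sN(v,I)$ in $\R^d$ with $v\ne0$, and let $0\le c\le\frac35$. Then
\[
\P\big(\cos(G,v)\le c\big)\le\exp\big(2c^2d-\tfrac14\|v\|^2\big).
\]
\end{lemma}

\begin{proof}
If $\cos(g,v)\le c$, then $2v^\top g\le2c\|v\|\|g\|\le\frac12\|v\|^2+2c^2\|g\|^2$, and so
\[
\|g-v\|^2\ge\tfrac12\|v\|^2+(1-2c^2)\|g\|^2 .
\]
Substituting this into the density of $G$ and integrating over all of $\R^d$ gives
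\[
\P\big(\cos(G,v)\le c\big)
\le e^{-\|v\|^2/4}\int_{\R^d}\frac{e^{-(1-2c^2)\|g\|^2/2}}{(2\pi)^{d/2}}\,dg
=e^{-\|v\|^2/4}\,(1-2c^2)^{-d/2}.
\]
Finally, $e^{-2u}\le1-u$ holds at $u=0$ and $u=\frac34$, and hence between them by convexity. Take $u=2c^2$.
\end{proof}

\subsection{Performance of the supervised estimator}\label{sec:proof-sup}

\begin{proof}[Proof of Proposition~\ref{prop:sup}]
We have $\sqrt n\,\intest/\sigma\sim\sN(\sqrt n\,\mu/\sigma,I)$. Lemma~\ref{lem:cone} with $c=1/(3s)$ gives
\[
\P\big(s\cos(\intest,\mu)\le\tfrac13\big)
\le\exp\big(\tfrac29n_0s^2-\tfrac14ns^2\big)\le e^{-s^2/36}\le e^{-r/9}.
\]
Outside this event, \eqref{eq:errors} bounds the standard error by $Q(\frac13)=0.3694\ldots<0.37$.
\end{proof}

\subsection{Performance of the semisupervised estimator}\label{sec:proof-semisup}

Call a labeling $\ell\in\{-1,1\}^{\nun}$ \emph{good} if $\ell_i\ne y_i^\star$ for at most $\frac38\nun$ indices $i$.

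\begin{lemma}\label{lem:all}
Let $r\ge100$ and $\nun\ge288\,n_0r$. With probability at least $1-e^{-\nun}$, for all good labelings $\ell$ simultaneously, the average $\theta_\ell=\frac1{\nun}\sum_i\ell_i\xun_i$ satisfies $\errrob(f_{\theta_\ell})\le e^{-r/50}$.
\end{lemma}

\begin{proof}
Fix a deterministic $w\in\{-1,1\}^{\nun}$ whose entries have average $\bar w\ge\frac14$. The vectors $y_i^\star\xun_i$ are independent with law $\sN(\mu,\sigma^2I)$, so
\[
G_w=\frac1{\sigma\sqrt{\nun}}\sum_{i=1}^{\nun}w_iy_i^\star\xun_i
\;\sim\;\sN\big(\bar w\sqrt{\nun}\,\mu/\sigma,\,I\big).
\]
The mean is a positive multiple of $\mu$ with squared norm at least $\nun s^2/16$. Take $c=\frac65\epsilon\le\frac35$. The assumption on $\nun$ reads $\nun s^2\ge288\epsilon^2d$, that is, $2c^2d\le\nun s^2/100$. By Lemma~\ref{lem:cone} and $s^2\ge400$,
\begin{equation}\label{eq:fixed}
\P\big(\cos(G_w,\mu)\le\tfrac65\epsilon\big)
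\le\exp\Big(\frac{\nun s^2}{100}-\frac{\nun s^2}{64}\Big)\le e^{-2\nun}.
\end{equation}
Thus, except with probability at most $2^{\nun}e^{-2\nun}\le e^{-\nun}$, every such $w$ has $\cos(G_w,\mu)>\frac65\epsilon$.

On this event, let $\ell$ be good and put $w_i=\ell_iy_i^\star$. Then $\bar w\ge\frac14$ and $\theta_\ell$ is a positive multiple of $G_w$. By~\eqref{eq:errors}, its robust error is at most $Q(\epsilon s/5)\le e^{-r/50}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given the labeled data, the events $\yun_i\ne y_i^\star$ are independent, each with probability $\err(f_{\intest})$. When this probability is at most $0.37$, Hoeffding's inequality and $\nun\ge288r$ show that the pseudo-labeling $\yun$ fails to be good with conditional probability at most
\[
e^{-2\nun(0.375-0.37)^2}=e^{-\nun/20000}\le e^{-r/70}.
\]
Since $\finalest=\theta_{\yun}$ and errors never exceed $1$, Proposition~\ref{prop:sup} and Lemma~\ref{lem:all} now give
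\[
\E\,\errrob(f_{\finalest})\le e^{-r/9}+e^{-r/70}+e^{-\nun}+e^{-r/50}\le4e^{-r/70}.
\]
For $r\ge600$, the right side is less than $8\cdot10^{-4}$.
\end{proof}

\subsection{Performance with irrelevant data}\label{sec:proof-irrelevant}

\begin{proof}[Proof of Theorem~\ref{thm:irrelevant}]
Set $y_i^\star=1$ for irrelevant inputs, and call a labeling good if it is wrong on at most $3/8$ of the \emph{relevant} inputs. In the proof of Lemma~\ref{lem:all}, let $\bar w$ be the average of $w$ over the relevant indices. Then $G_w\sim\sN(\alpha\bar w\sqrt{\nun}\,\mu/\sigma,I)$. By assumption $\nun(\alpha s)^2\ge288\epsilon^2d$ and $(\alpha s)^2\ge400$, so~\eqref{eq:fixed} holds with $\alpha s$ in place of $s$. The union bound and~\eqref{eq:errors} are unchanged, and the conclusion of Lemma~\ref{lem:all} follows. We finish as in the proof of Theorem~\ref{thm:main}, applying Hoeffding's inequality to the $\alpha\nun\ge288r$ relevant inputs.
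\end{proof}

\section{Comparison to Carmon et al.}\label{sec:comparison}

Both proofs use~\eqref{eq:errors} and one application of Hoeffding's inequality. They differ in how they control the two angles, which is the content of Lemmas~1 and~2 of~\cite{carmon} and most of the work there.

For the intermediate estimator, Carmon et al.\ expand the ratio $\|\theta\|^2/(\mu^\top\theta)^2$, apply a $\chi^2$ tail bound and a Gaussian tail bound, absorb lower-order terms, and check the sign of $\mu^\top\theta$. We substitute $c=1/(3s)$ into Lemma~\ref{lem:cone}.

For the final estimator, they expand the ratio again and rotate coordinates to confine the dependence on the pseudo-labels to one direction. They then use Cauchy--Schwarz twice and three more $\chi^2$ tail bounds, before again absorbing lower-order terms and checking the sign. We substitute $c=\frac65\epsilon$ into Lemma~\ref{lem:cone} and multiply by $2^{\nun}$. No lower-order terms arise, which is why the threshold on $r$ comes out explicitly.

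The longer calculation does carry information beyond the theorem. It gives the sharp leading constant for the supervised estimator and controls cosines close to $1$. Its two-sided version is also the basis for the lower bound with irrelevant data in~\cite{carmon}. Lemma~\ref{lem:cone} does not provide these refinements, and Theorem~\ref{thm:main} does not need them.

\end{document}
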